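# A SHORT CONVERGENCE PROOF FOR THE MODIFIED INTERVAL-NEWTON-METHODS OF ALEFELD, POTRA AND VÖLKER

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Alefeld, Potra and Völker gave three methods for enclosing a zero of a real function, starting from an interval which contains the zero and on which an enclosure of the derivative excludes zero. Their main result is that, for three times continuously differentiable functions, the best of these methods has R-order and asymptotic efficiency at least 1.839.... We give a short, self-contained proof. The underlying product inequality is obtained by grouping four difference quotients in two ways. No limit argument is needed for it, and its constant is explicit.

*AMS subject classification:* 65G10, 65H05.

*Key words:* Nonlinear equations, enclosure of zeros, Interval-Newton-Method, R-order, difference quotients.

## 1 Introduction.

The Interval-Newton-Method goes back to Sunaga [8] and Moore [4]. It improves an enclosure $[x_n]$ of a zero $x^*$ of $f$ by the rule

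$$[x_{n+1}]=\left(m_n-\frac{f(m_n)}{f'([x_n])}\right)\cap[x_n],\qquad m_n\in[x_n].$$

A method of order $q$ which uses $p$ function values per step has asymptotic efficiency $q^{1/p}$. Quadratic convergence with two evaluations thus gives $\sqrt2$.

Alefeld, Potra and Völker [1] keep the enclosure of the derivative fixed and choose $m_n$ by a safeguarded point iteration. Their best method uses a three-point formula found in Traub [9] and studied in Banach spaces by Potra [6]; see also [2]. The main result of [1] (Theorem 3.10 with Corollary 3.11) consists of the inequality

$$|f(m_{n+1})|\le\nu\,|f(m_n)|\,|f(m_{n-1})|\,|f(m_{n-2})|,\qquad n\ge2, \tag{1.1}$$

for $f\in C^3$, its analogue for the diameters, and the conclusion that R-order at least $1.839\ldots$ is reached with eventually one function value per step.

The proof in [1] extends $f$ to the real line and expands the three-point formula in second and third divided differences. Convergence is then used twice, to find one index beyond which a safeguard is inactive and another beyond which the residuals decrease. From there on a bound with two factors is derived, and from it the bound with three. Finally $\nu$ is enlarged by an unspecified amount to cover the earlier steps. Sidi's local analysis [7] of the iteration without safeguards, which also determines the asymptotic error constant, likewise rests on limit arguments.

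Two observations remove this asymptotic reasoning from the proof of (1.1).

- The safeguard on the slope is a projection onto an interval containing the exact slope. It cannot increase the error, so we never need to know whether it is active.
- The interval step itself bounds $|m_{n+1}-m_n|$ by a fixed multiple of $|f(m_n)|$. The bound with two factors can therefore be read directly from the three-point formula, without knowing that the residuals decrease.

We need no extension of $f$ and use only first order difference quotients. The resulting $\nu$ depends only on bounds for the derivatives of $f$.

Several ingredients are not new. The enclosure properties in Theorem 3.1, and the idea of inserting a two-factor bound into the next step, are taken from [1]. The error identity in Lemma 3.3 is standard [1, 7]. Formula (2.1) is the simplest case of the Hermite–Genocchi formula [3], and regrouping difference quotients is customary in the analysis of such methods [2, 6]. Everything that we use is proved below.

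## 2 The modified methods.

Throughout the paper arithmetic is exact, and the following hypothesis of [1] is in force.

**(H)** The function $f$ is continuously differentiable on a compact interval $[x_0]$ and has a zero $x^*\in[x_0]$. A compact interval $\Delta$ with $0\notin\Delta$ contains $f'(x)$ for all $x\in[x_0]$.

In practice $\Delta$ is an interval arithmetic evaluation $f'([x_0])$. Replacing $(f,\Delta)$ by $(-f,-\Delta)$ does not change the iterates of [1], so we take

$$\Delta=[\alpha,\beta],\qquad 0<\alpha\le\beta .$$

If $f$ is of class $C^2$ or $C^3$, we write $\gamma=\max|f''|$ and $\mu=\max|f'''|$, respectively, the maxima being taken over $[x_0]$.

For $u,v\in[x_0]$ put

$$f[u,v]=\int_0^1 f'\bigl(su+(1-s)v\bigr)\,ds. \tag{2.1}$$

This equals $(f(u)-f(v))/(u-v)$ for $u\ne v$ and $f'(u)$ for $u=v$. It is symmetric, continuous and has values in $\Delta$. Since $f(x)=f[x,x^*](x-x^*)$, we have

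$$\alpha|x-x^*|\le|f(x)|\le\beta|x-x^*|,\qquad x\in[x_0]. \tag{2.2}$$

The three methods differ in the choice of a slope $\delta_n$:

$$\delta_n=f'(m_n), \tag{2.3}$$

$$\delta_n=f[m_n,m_{n-1}], \tag{2.4}$$

$$\delta_n=\max\{\hat\delta_n,\alpha/2\},\qquad \hat\delta_n=f[m_n,m_{n-1}]+f[m_n,m_{n-2}]-f[m_{n-1},m_{n-2}]. \tag{2.5}$$

In each case $\delta_n\ge\alpha/2$. We denote the diameter of an interval $[x]$ by $d[x]$ and abbreviate $d_n=d[x_n]$, $f_n=f(m_n)$. The point of $[x_n]$ nearest to a real number $x$ is called $P_n(x)$.

ALGORITHM. Set $[x_{-1}]=[x_0]$ and take any $m_{-2},m_{-1},m_0\in[x_0]$, not necessarily distinct. For $n=0,1,\ldots$ compute

$$[y_n]=\left(m_n-\frac{f_n}{\Delta}\right)\cap[x_n],\qquad q_n=m_n-\frac{f_n}{\delta_n},$$

and continue with one of two branches.

- **(A)** If $d[y_n]\le d_{n-1}/4$, set $[x_{n+1}]=[y_n]$ and $m_{n+1}=P_{n+1}(q_n)$.
- **(B)** Otherwise let $r_n$ be the midpoint of $[y_n]$. Take for $[x_{n+1}]$ the left half of $[y_n]$ if $f(r_n)>0$, the right half if $f(r_n)<0$, and either half if $f(r_n)=0$. Set $m_{n+1}=r_n$ if $|f(r_n)|<|f(P_{n+1}(q_n))|$, and $m_{n+1}=P_{n+1}(q_n)$ otherwise.

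These are the branches (A2.a) and (A2.b) of [1], with the start suggested there. Other starts are covered by Remark 3.2.

## 3 Properties of the methods.

We begin with the facts common to all three choices of $\delta_n$. Put

$$h_n=\frac{|f_n|}{\alpha},\qquad \eta_n=\bigl|\delta_n-f[m_n,x^*]\bigr|,\qquad L=\frac{2\beta}{\alpha^2}.$$

The slope $f[m_n,x^*]$ would give $q_n=x^*$, so $\eta_n$ is the error in the slope.

THEOREM 3.1. *Under* (H) *the algorithm is well defined, and for all $n\ge0$:*

a) $x^*,\,m_{n+1}\in[x_{n+1}]\subseteq[y_n]\subseteq[x_n]$;

b) $d_n\le2^{-n}d_0$;

c) $d_{n+1}\le d[y_n]\le\dfrac{\beta-\alpha}{\alpha\beta}|f_n|\le h_n$;

d) $|m_n-x^*|\le h_n$ *and* $|m_{n+1}-m_n|\le h_n$.

PROOF. Suppose that $x^*,m_n\in[x_n]\subseteq[x_0]$. Then $x^*=m_n-f_n/f[m_n,x^*]$ belongs to $[y_n]$, and bisection retains it because $f$ is increasing. The point $m_{n+1}$ is a projection onto $[x_{n+1}]$ or an endpoint of this interval. This gives a) by induction.

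The two branches give $d_{n+1}\le\max\{d_{n-1}/4,\,d_n/2\}$. The inequality in b) is true for $n=-1,0$, and hence for all $n$.

The interval $m_n-f_n/\Delta$ has the endpoints $m_n-f_n/\alpha$ and $m_n-f_n/\beta$, and it contains $[y_n]$ and $m_{n+1}$. This proves c) and the second part of d). The first part of d) is contained in (2.2). □

LEMMA 3.2. *Let $u,v,w,z\in[x_0]$. If $f\in C^2$, then*

$$|f[u,w]-f[v,w]|\le\frac\gamma2\,|u-v|. \tag{3.1}$$

*If $f\in C^3$, then also*

$$|f[u,w]-f[v,w]-f[u,z]+f[v,z]|\le\frac\mu6\,|u-v|\,|w-z|. \tag{3.2}$$

PROOF. Differentiating (2.1) under the integral sign gives

$$|\partial_x f[x,y]|\le\gamma\int_0^1s\,ds=\frac\gamma2,\qquad |\partial_x\partial_y f[x,y]|\le\mu\int_0^1s(1-s)\,ds=\frac\mu6 .$$

Integrate the first derivative over a segment and the second over a rectangle. □

LEMMA 3.3. *Under* (H), *for all $n\ge0$,*

$$h_{n+1}\le\frac{\beta}{\alpha\delta_n}\,|m_n-x^*|\,\eta_n\le L\,|m_n-x^*|\,\eta_n\le L\,h_n\eta_n. \tag{3.3}$$

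PROOF. Since $x^*\in[x_{n+1}]$, the projection $P_{n+1}$ does not increase the distance to $x^*$. In both branches (2.2) therefore yields

$$|f_{n+1}|\le|f(P_{n+1}(q_n))|\le\beta\,|P_{n+1}(q_n)-x^*|\le\beta\,|q_n-x^*|.$$

Now insert

$$q_n-x^*=(m_n-x^*)\,\frac{\delta_n-f[m_n,x^*]}{\delta_n}$$

and use $\delta_n\ge\alpha/2$ and $|m_n-x^*|\le h_n$. □

The estimates for the first two methods [1, Theorems 3.4 and 3.7] follow at once. They are not needed for the third.

THEOREM 3.4. *Assume* (H) *and $f\in C^2$ on $[x_0]$. Let $j=0$ for choice* (2.3) *and $j=1$ for choice* (2.4). *Then*

$$|f_{n+1}|\le\frac{\beta\gamma}{2\alpha^3}|f_n||f_{n-j}|\quad(n\ge0),\qquad d_{n+1}\le\frac{(\beta-\alpha)\gamma}{2\alpha^2}\,d_{n-1}d_{n-1-j}\quad(n\ge1).$$

PROOF. Here $\delta_n=f[m_n,m_{n-j}]\ge\alpha$, so (3.1) and (3.3) give

$$|f_{n+1}|\le\frac{\beta\gamma}{2\alpha}\,|m_n-x^*|\,|m_{n-j}-x^*|.$$

The first claim follows from (2.2). For the second, replace $n$ by $n-1$ and use Theorem 3.1 c) together with $|m_k-x^*|\le d_k$. □

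We come to the main theorem.

THEOREM 3.5. *Assume* (H) *and $f\in C^3$ on $[x_0]$. For choice* (2.5) *we have*

$$|f_{n+1}|\le\nu\,|f_n|\,|f_{n-1}|\,|f_{n-2}|,\qquad n\ge2, \tag{3.4}$$

$$d_{n+1}\le\tilde\nu\,d_{n-1}\,d_{n-2}\,d_{n-3},\qquad n\ge3, \tag{3.5}$$

*with*

$$\nu=\frac{2\beta^2\gamma^2}{\alpha^6}+\frac{\beta\mu}{3\alpha^4},\qquad \tilde\nu=\frac{\beta^2(\beta-\alpha)}{\alpha}\,\nu .$$

PROOF. Write $a,b,c$ for $m_n,m_{n-1},m_{n-2}$. The slope $\delta_n$ is the projection of $\hat\delta_n$ onto $[\alpha/2,\infty)$, and this interval contains $f[a,x^*]$. Hence $\eta_n\le|\hat\delta_n-f[a,x^*]|$. We group the terms of this difference in two ways:

$$\begin{aligned}
\hat\delta_n-f[a,x^*]&=\bigl(f[a,b]-f[a,x^*]\bigr)+\bigl(f[a,c]-f[b,c]\bigr)\\
&=\bigl(f[a,b]-f[b,x^*]\bigr)+\bigl(f[a,c]-f[b,c]-f[a,x^*]+f[b,x^*]\bigr).
\end{aligned}$$

By Lemma 3.2 and Theorem 3.1 d), the two lines give

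$$\eta_n\le\frac\gamma2|b-x^*|+\frac\gamma2|a-b|\le\gamma h_{n-1},\qquad n\ge1, \tag{3.6}$$

$$\eta_n\le\frac\gamma2|a-x^*|+\frac\mu6|a-b|\,|c-x^*|\le\frac\gamma2h_n+\frac\mu6h_{n-1}h_{n-2},\qquad n\ge2. \tag{3.7}$$

Let $n\ge2$. Applied at step $n-1$, (3.3) and (3.6) show that $h_n\le L\gamma\,h_{n-1}h_{n-2}$. Inserting this into (3.7), we obtain

$$h_{n+1}\le L\,h_n\eta_n\le L\left(\frac{L\gamma^2}{2}+\frac\mu6\right)h_n\,h_{n-1}\,h_{n-2},$$

which is (3.4). Inequality (3.5) follows from Theorem 3.1 c), from (3.4) at step $n-1$, and from $|f_k|\le\beta d_k$. □

For the order of convergence, recall that $\{u_n\}$ has R-order at least $t>1$ if $|u_n|=O(\theta^{t^n})$ for some $\theta\in(0,1)$; see [5, Section 9.2].

COROLLARY 3.6. *Assume* (H).

a) *For each of the three choices, branch* (A) *is taken for all sufficiently large $n$.*

b) *The sequences $\{f_n\}$ and $\{d_n\}$ have R-order at least $t$, where*

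- *$t=2$ for choice* (2.3) *and $f\in C^2$,*
- *$t=(1+\sqrt5)/2$ for choice* (2.4) *and $f\in C^2$,*
- *$t=1.839\ldots$, the positive root of $t^3=t^2+t+1$, for choice* (2.5) *and $f\in C^3$.*

PROOF. a) By Theorem 3.1, $m_n\to x^*$. By the continuity of (2.1), both $\delta_n$ and $f[m_n,x^*]$ tend to $f'(x^*)$, so $\eta_n\to0$. Theorem 3.1 c) and (3.3) now give

$$d[y_n]\le h_n\le L\,\eta_{n-1}\,d_{n-1}\le d_{n-1}/4$$

for large $n$.

b) For choice (2.5) put $v_n=C|f_n|$, where $C>0$ and $C^2\ge\nu$. Then $v_{n+1}\le v_nv_{n-1}v_{n-2}$ for $n\ge2$, and $v_n\to0$. Choose $N\ge0$ such that

$$v_{N+k}\le2^{-t^k}$$

for $k=0,1,2$. Since $t^3=t^2+t+1$, induction extends this bound to all $k\ge0$. Thus $|f_n|=O(\theta^{t^n})$ with $\theta=2^{-t^{-N}}$. Since $d_{n+1}\le|f_n|/\alpha$, the same holds for $d_n$ with $\theta^{1/t}$ in place of $\theta$.

For the other two choices and large $C$, Theorem 3.4 gives $v_{n+1}\le v_n^2$ or $v_{n+1}\le v_nv_{n-1}$. The same induction applies with $t=2$ or $t^2=t+1$. □

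REMARK 3.1. If $f_n=0$, then $[y_n]=\{x^*\}$ and the zero has been found. Otherwise $m_n\notin[y_n]$, so $m_n$ differs from all later points. Apart from the start, (2.4) and (2.5) therefore require no values of $f'$.

Branch (A) costs one value of $f$ and branch (B) two, and choice (2.3) adds one value of $f'$. Under the hypotheses of Corollary 3.6 b), the asymptotic efficiencies are consequently at least

$$\sqrt2,\qquad \frac{1+\sqrt5}{2},\qquad 1.839\ldots .$$

By Theorem 3.1 b), and again apart from the start, reaching $d_n<\epsilon$ costs at most three times as much as with bisection for (2.3), and at most twice as much for (2.4) and (2.5).

REMARK 3.2. If $[x_{-1}]$ is an arbitrary interval, Theorem 3.1 b) holds with $\max\{d_0,d_{-1}/2\}$ in place of $d_0$, and the rest of that theorem is unchanged. Suppose that in (2.5) the points $m_{-1},m_{-2}$ are also allowed to lie in the domain of $f$ outside $[x_0]$. The proof of (3.4) for $n\ge3$ is unaffected, since it involves only $m_{n-3},\ldots,m_{n+1}$. The single case $n=2$ holds with a possibly larger $\nu$, because $f_0f_1f_2=0$ implies $f_3=0$. Inequality (3.5) and Corollary 3.6 follow as before.

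## 4 Examples.

Numerical tests of the methods are reported in [1]. We add two exact calculations which show that both terms in (3.7) are needed. In each, $[x_0]$ is a small interval around $x^*=0$, and $\hat\delta=f[a,b]+f[a,c]-f[b,c]$ for arbitrary $a,b,c\in[x_0]$.

For $f(x)=x+\mu x^3/6$ with $\mu>0$ one finds

$$\hat\delta-f[a,0]=\frac\mu6\,(a^2+ab+ac-bc).$$

At $a=0$ the modulus is $\mu|bc|/6$, which is exactly the second term of the first bound in (3.7).

For $f(x)=x+\gamma x^2/2$ with $\gamma>0$ one finds

$$\hat\delta-f[a,0]=\frac\gamma2\,a,\qquad a-\frac{f(a)}{\hat\delta}=\frac{\gamma a^2}{2(1+\gamma a)} .$$

Here the first term of that bound is attained. The new point does not depend on $b$ and $c$, so its error is not $O(|abc|)$ for arbitrary triples. A three-factor bound for $q_n-x^*$ must therefore use the way in which $m_n$ arose from earlier points. In the proof of Theorem 3.5 this is done by the single application of (3.6) at step $n-1$.
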